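# An obstacle problem for the optimal estimation of analytic frontiers and extreme regression risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel estimators of a frontier converge at a rate governed by the conditional extreme-value index $\gamma(x)$ at the point of interest. We determine how far this can be improved when the covariate ranges over a cube of $\mathbb R^p$ and the frontier has a bounded holomorphic extension to a given convex domain. For power-type tails with a negative Lipschitz index, the minimax rate is $n^{U(x)}$ up to a power of $\log n$, where $U$ is the largest non-positive plurisubharmonic function lying below $\gamma$ on the cube. This rate is attained without knowing $\gamma$. Wherever $U(x)<\gamma(x)$, every estimator based on a deterministic shrinking window loses a power of $n$. At regular points of the contact set $\{U=\gamma\}$, the exact rate is $(n/(\log n)^p)^{\gamma(x)}$. A similar obstacle problem governs an analytic Regression Value at Risk or Regression Conditional Tail Expectation of level $n^{-a}$, $0<a<1$. On shrinking neighbourhoods of a given generalized Pareto tail, with an index of any sign (below $1/2$ for the tail expectation), we obtain the minimax exponent at every point and the exact minimax constant at regular points.

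**Keywords:** Frontier estimation, Conditional tail expectation, Extreme-value index, Minimax lower bound, Obstacle problem.

**AMS subject classification:** 62G32, 62C20, 32U35.

## 1 Introduction

When a loss $Y$ is observed with a covariate $X\in\mathbb R^p$, its upper tail is commonly summarised by an extreme conditional quantile, by the mean loss beyond this quantile or, for bounded losses, by the conditional endpoint, called the frontier. Building on [3], El Methni, Gardes and Girard [7] proved central limit theorems for kernel estimators of these curves. In their work the extreme-value index $\gamma(x)$ varies with the covariate and may have either sign.

Their rate for the frontier at $x$ involves the index at $x$ only. The same is true of the high order moment estimators of [9] and of the local polynomial estimators of [11, 15]. Over Hölder classes the latter are optimal: for $p=1$ and smoothness $s$, the minimax rate is $n^{-s/(s\theta+1)}$, where $\theta=-1/\gamma$.

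The simulation design of [7], taken from [9], suggests a different question. Its frontier is an entire function, while its index oscillates. Near $x$, the observations come within about $n^{\gamma(x)}$ of the frontier, so their accuracy changes by powers of $n$ from place to place. An analytic function is rigid, and part of the accuracy available at one place should carry over to the others.

We compute how much carries over. The optimal exponent solves an obstacle problem in the complex domain, and the obstacle is the extreme-value index function. The covariate space thus splits into a contact set, where the local exponent cannot be beaten, and its complement, where all shrinking-window methods are polynomially suboptimal. For risk measures of intermediate level, the normal derivatives of the solution also give the exact minimax constant at regular contact points.

To our knowledge, this dependence of the minimax exponent on the whole index function has not been established before. The closest results concern a constant noise level: sharp minimax estimation of analytic functions in Gaussian noise [10], and the fractional-power accuracy of extrapolation outside an interval [5]. One of our tools, Lemma 5, is an analogue for bounded holomorphic functions of the asymptotics of Christoffel functions. For polynomials, see [21] in one variable and [2, 14] in several.

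Section 2 defines the obstacle problem and the frontier estimator. The minimax theorems are stated in Section 3 and compared with [7] in Section 4. Section 5 treats two examples, one of them in closed form. All proofs are in the Appendix.

## 2 Regression risk measures and the obstacle problem

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X$ has density $g$ on a closed cube $K\subset\mathbb R^p$. Write $\bar F(\cdot|x)$ for the conditional survival function and $y^*(x)$ for its right endpoint. The Regression Value at Risk and the Regression Conditional Tail Expectation are
$$\mathrm{RVaR}(\alpha|x)=\inf\{t:\bar F(t|x)\le\alpha\},\qquad \mathrm{RCTE}(\alpha|x)=\mathbb E(Y\,|\,Y>\mathrm{RVaR}(\alpha|x),X=x).$$

Fix a bounded open convex set $\Omega\subset\mathbb C^p$ which contains $K$ and is stable under conjugation. Let $\|\cdot\|_E$ be the supremum norm on a set $E$. Denote by $\mathcal A$ the space of bounded holomorphic functions on $\Omega$ that are real on $K$, and put $\mathcal A(M)=\{f\in\mathcal A:\|f\|_\Omega\le M\}$.

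A function is plurisubharmonic (psh) if it is upper semicontinuous and subharmonic on complex lines. The basic example is $\log|f|$ with $f$ holomorphic. An *obstacle* is a Lipschitz function $\phi:K\to(-\infty,0)$. Define
$$\mathcal V_\phi=\{v \text{ psh on }\Omega:\ v\le0\text{ on }\Omega,\ v\le\phi\text{ on }K\},\qquad U_\phi=\sup_{v\in\mathcal V_\phi}v .$$
This is a weighted version of the relative extremal function [16]. For $p=1$ it solves a thin obstacle problem for the Laplacian. Clearly $\min\phi\le U_\phi\le\phi$ on $K$.

An interior point $x$ of $K$ is called *regular* for $\phi$ if $\phi$ is $C^2$ near $x$ and some $v\in\mathcal V_\phi$ satisfies $v(x)=\phi(x)$ and $\sup_\Omega v<0$.

The frontier estimator $\hat y_n$ is built in three steps. Let $d=\lceil\log n\rceil$ and $J=p(2p+4)$, and divide $K$ into $d^p$ equal cubes $Q$.

1. Let $\hat P_Q$ minimise $\int_QP$ over the polynomials of degree at most $d$ such that $P(X_i)\ge Y_i$ for all $X_i\in Q$.
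2. Let $r_Q$ be the $d^{J+1}$-th smallest of the residuals $\hat P_Q(X_i)-Y_i$, $X_i\in Q$.
3. Let $\hat y_n$ minimise over $f\in\mathcal A(\log n)$, to within $1$, the convex criterion
$$\max_Q\ \|f-\hat P_Q\|_Q/r_Q.\tag{1}$$

If a step is undefined, set $\hat y_n=0$. The first step is the piecewise polynomial method of [17] with a growing degree. The second estimates its local accuracy, and the third transfers information between cubes. Only $K$ and $\Omega$ need to be known.

## 3 Main results

We first describe $U_\phi$ near a regular point.

**Proposition 1.** *For every obstacle, $U_\phi\in\mathcal V_\phi$. If $x$ is regular, then*
$$H_x(y)=\lim_{t\downarrow0}\frac{U_\phi(x+ity)-U_\phi(x)}{t},\qquad y\in\mathbb R^p,$$
*exists and is a norm.*

This norm is the analogue of the metric of Baran [1]. We set
$$\Xi_x=\{\xi\in\mathbb R^p:\ \xi\cdot y\le H_x(y)\text{ for all }y\},\qquad \kappa_\phi(x)=(2\pi)^{-p}\operatorname{vol}(\Xi_x).$$

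The following assumption is in force throughout.

**(A.1)** The density $g$ is continuous and positive on $K$, and $\gamma:K\to\mathbb R$ is Lipschitz.

For frontier estimation, suppose $\gamma<0$ and put $\theta=-1/\gamma$. Fix $M>1$ and $C_0>1$. Let $\mathcal F$ be the set of laws with design density $g$ such that

**(A.2)** $y^*\in\mathcal A(M)$ and $C_0^{-1}t^{\theta(x)}\le\bar F(y^*(x)-t|x)\le C_0t^{\theta(x)}$ for all $x\in K$ and $0<t\le1/2$.

The minimax probability of an error of size $r$ is
$$\pi_n(x,r)=\inf_{\tilde y}\ \sup_{\mathcal F}\ \mathbb P\big(|\tilde y-y^*(x)|\ge r\big),$$
where the infimum is over all estimators.

**Theorem 1.** *Suppose (A.1) holds and $\gamma<0$. There is $C>0$ with the following properties.*

*(i) With probability tending to one uniformly over $\mathcal F$,*
$$|\hat y_n(x)-y^*(x)|\le(\log n)^C\,n^{U_\gamma(x)}\quad\text{for all }x\in K.$$

*(ii) For every $x\in K$,*
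$$\liminf_{n\to\infty}\pi_n\big(x,(\log n)^{-C}n^{U_\gamma(x)}\big)\ge1/2.$$

*(iii) Let $x\in K$ and let $h_n\to0$ be deterministic. If $\tilde y_n$ uses only the observations with $|X_i-x|\le h_n$, then for every $\varepsilon>0$,*
$$\liminf_{n\to\infty}\ \sup_{\mathcal F}\mathbb P\big(|\tilde y_n-y^*(x)|\ge n^{\gamma(x)-\varepsilon}\big)\ge1/2.$$

At regular points, the power of the logarithm can be identified.

**Theorem 2.** *Suppose (A.1) holds, $\gamma<0$ and $x$ is regular for $\gamma$. With $r_n=(n/(\log n)^p)^{\gamma(x)}$,*
$$\lim_{\lambda\to0}\liminf_{n\to\infty}\pi_n(x,\lambda r_n)\ge1/2,\qquad \lim_{\lambda\to\infty}\limsup_{n\to\infty}\pi_n(x,\lambda r_n)=0.$$

We now drop the sign condition on $\gamma$ and consider the level $\alpha_n=n^{-a}$, $0<a<1$. The target $T$ is one of the following:

- $T(x)=\mathrm{RVaR}(\alpha_n|x)$. We then set $\nu=1$.
- $T(x)=\mathrm{RCTE}(\alpha_n|x)$. We then require $\gamma<1/2$ and set $\nu=2/\{(1-\gamma)(1-2\gamma)\}$.

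Fix a continuous function $\beta>0$ on $K$, a number $\Gamma\ge\max(0,\max\gamma)$, and $\varepsilon_n=n^{-\rho}$ with $(1-a)/4<\rho<(1-a)/2$. Let $\mathcal R_n$ be the set of laws with design density $g$ such that

**(A.3)** $T\in\mathcal A(M\alpha_n^{-\Gamma})$ and, for all $x\in K$, $\mathrm{RVaR}(\cdot|x)$ is locally absolutely continuous on $(0,2\alpha_n]$, with
$$\left|\frac{-\mathrm{RVaR}'(u|x)}{\beta(x)u^{-\gamma(x)-1}}-1\right|\le\varepsilon_n\quad\text{for almost all }u\le2\alpha_n.$$

The last inequality is a quantitative form of the regular variation condition of [7]. It defines a shrinking neighbourhood of a generalized Pareto tail. The factor $\alpha_n^{-\Gamma}$ allows the risk measure to diverge, and one may take $\Gamma=0$ when $\gamma<0$. Put
$$R_n(x)=\inf_{\tilde T}\ \sup_{\mathcal R_n}\ \mathbb E\big(\tilde T-T(x)\big)^2 .$$

**Theorem 3.** *In this setting, suppose (A.1) holds and let $\phi=a(\gamma-\Gamma)-(1-a)/2$.*

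*(i) For every $x\in K$, $\ R_n(x)=\alpha_n^{-2\Gamma}\,n^{2U_\phi(x)}(\log n)^{O(1)}$.*

*(ii) If $x$ is regular for $\phi$, then*
$$R_n(x)=(1+o(1))\ \kappa_\phi(x)(\log n)^p\ \frac{\nu(x)\beta^2(x)\alpha_n^{-2\gamma(x)}}{g(x)\,n\alpha_n}.$$

## 4 Applications

### 4.1 Estimation of extreme regression risk measures

For a tail as in (A.3), the variance formula of [7, Theorem 1] for the RVaR, with kernel $\mathcal K$ and bandwidth $k$, is equivalent to
$$\frac{\|\mathcal K\|_2^2}{k^p}\ \frac{\beta^2(x)\alpha_n^{-2\gamma(x)}}{g(x)\,n\alpha_n}.$$
By Theorem 3, at a regular point the factor $\|\mathcal K\|_2^2k^{-p}$ can be replaced by $\kappa_\phi(x)(\log n)^p$ uniformly over $\mathcal R_n$, and by nothing asymptotically smaller.

For the RCTE with $\gamma(x)<0$, the variance in [7, Corollary 2(i)] lacks the factor $\alpha_n^{-2\gamma(x)}$. It therefore exceeds $R_n(x)$ by a power of $n$. The conditional tail moment of order $b>0$ of a positive loss is the RCTE of $Y^b$, so it is covered whenever $Y^b$ satisfies the hypotheses of Theorem 3.

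If $\gamma$ is itself holomorphic on $\Omega$ with $\operatorname{Re}\gamma\le\Gamma$, the function $a(\operatorname{Re}\gamma-\Gamma)-(1-a)/2$ shows that all interior points are regular. The exponent is then local, and the obstacle problem enters through the constant only.

### 4.2 Frontier estimation

Theorem 1(iii) applies to the frontier estimator of [7] for all deterministic levels and vanishing bandwidths. It also applies to all deterministic moment orders, including the diverging orders $b_n$ proposed at the end of that paper. No such choice attains the optimal exponent where $U_\gamma<\gamma$. Here are two ways in which this inequality arises.

**Proposition 2.** *Let $\phi$ be an obstacle.*

*(i) For every $\varepsilon>0$, one has $U_\phi\le\min\phi+\varepsilon$ on $K$ as soon as $\Omega$ contains a large enough ball centred at the origin.*

*(ii) Let $p=1$. If $\phi$ has one-sided derivatives $\phi'_+(x)<\phi'_-(x)$ at an interior point $x$, then $U_\phi(x)<\phi(x)$, however thin $\Omega$ is.*

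## 5 Illustration on two examples

**Example 1 (the simulation design of [7]).** Here $K=[0,1]$ and $\bar F(y|x)=(1-y/y^*(x))^{\theta(x)}$, with $\theta(x)=5/4+|\cos4\pi x|$. The frontier is entire and positive on $K$. For any $\Omega$, this law belongs to $\mathcal F$ once $M$ and $C_0$ are large.

Given $\varepsilon>0$, take for $\Omega$ a large disc. By Theorem 1(i) and Proposition 2(i),
$$\|\hat y_n-y^*\|_K=O_{\mathbb P}(n^{-4/5+\varepsilon})$$
uniformly over $\mathcal F$. Over the same class, every estimator covered by Theorem 1(iii) has worst-case error at least $n^{-4/9-\varepsilon}$ at $x=1/2$.

**Example 2 (an explicit free boundary).** Let $\Omega$ be the ellipse $\{\cos\zeta:|\operatorname{Im}\zeta|<w\}$. Let $K=[-l,l]$ with $1<2l^2-1<2w\coth2w$, and
$$\gamma(x)=-1+(2x^2-1)\frac{\tanh2w}{2w}.$$
The contact set is $[-1,1]$. Its interior points are regular, with $\kappa_\gamma(x)=2\sqrt{1-x^2}/(\pi w)$. For $1<|x|\le l$,
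$$U_\gamma(x)=\gamma(x)-\frac{|x|\sqrt{x^2-1}-\operatorname{arccosh}|x|}{w}.\tag{2}$$
For $w=3$ and $x=1.8$, the local exponent is about $-0.09$ and the minimax exponent is about $-0.59$.

Two questions remain open.

- At non-regular points, the rates are determined only up to a power of $\log n$.
- Unlike $\hat y_n$, the estimators in the proofs of Theorems 2 and 3 use the parameters of the class, including $\gamma$. We do not prove that these sharper bounds can be attained adaptively.

## 6 Appendix: Proofs

Throughout, $L$ is a large parameter. The positive constants $c,C$ may change from line to line. They do not depend on $n$, on $L$, or on the member of the class under consideration. We write $z=x+iy$, and recall that $|x|^2-|y|^2=\operatorname{Re}\sum z_j^2$ is pluriharmonic. When a point $x_0$ is fixed, we translate it to the origin.

### 6.1 Preliminary results

Three classical theorems are used. In the first two, $\psi$ is any psh function on $\Omega$, and $C_\Omega$ depends on $\Omega$ only.

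- **Ohsawa–Takegoshi** [19], as used in [4]. If $\psi(z_0)>-\infty$, there is a holomorphic $\Phi$ with $\Phi(z_0)=e^{\psi(z_0)}$ and $\int_\Omega|\Phi|^2e^{-2\psi}\le C_\Omega$.
- **Hörmander** [12, Theorem 4.4.2]. If $\omega$ is a $\bar\partial$-closed $(0,1)$-form with $\int_\Omega|\omega|^2e^{-2\psi}<\infty$, then $\bar\partial u=\omega$ has a solution with $\int_\Omega|u|^2e^{-2\psi}\le C_\Omega\int_\Omega|\omega|^2e^{-2\psi}$.
- **Paley–Wiener** [13, Theorem 7.3.1]. Let $\Xi$ be the dual unit ball of a norm $H$. An entire function bounded by $Ce^{H(\operatorname{Im}\zeta)}$ has its Fourier transform supported in $\Xi$. The Fourier transform of a $C^\infty$ function supported in $\Xi$ is $O((1+|\zeta|)^{-N}e^{H(\operatorname{Im}\zeta)})$ for every $N$.

We also need an elementary bound. For $j\le p$, let $I_j$ be a real segment in a closed disc $\Delta_j$. Let $\omega_j$ be the harmonic measure of $\partial\Delta_j$ in $\Delta_j\setminus I_j$, extended by $0$ on $I_j$. If $w$ is psh near $\prod\Delta_j$, with $w\le1$ there and $w\le0$ on $\prod I_j$, then
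$$w(z)\le\omega_1(z_1)+\dots+\omega_p(z_p).\tag{3}$$
This follows from the maximum principle, applied to one variable at a time.

In Lemmas 1–5, $\phi$ is an obstacle, $U=U_\phi$ and $\mathcal V=\mathcal V_\phi$.

**Lemma 1.** *Let $v$ be psh, with $v\le1$ on $\Omega$ and $v\le\phi$ on $K$.*

*(i) $v(z)\le\phi(x_1)+C|z-x_1|^{1/3}$ for all $x_1\in K$ and $z\in\Omega$. Consequently $U\in\mathcal V$.*

*(ii) If $\phi$ is $C^2$ near an interior point $x_0$, there is a real ball $W$ centred at $x_0$, independent of $v$, such that $v(z)\le\phi(x_1)+C|z-x_1|$ for all $x_1\in W$ and $z\in\Omega$.*

**Proof.** Only small values of $|z-x_1|$ need attention.

(i) Take discs of radius $r$ centred at the coordinates of $x_1$, and radii $I_j$ with $\prod I_j\subset K$. At distance $t$ from the tip of the slit, $\omega_j\le C(t/r)^{1/2}$. Thus (3) gives
$$v(z)\le\phi(x_1)+Cr+C(|z-x_1|/r)^{1/2}.$$
Choose $r=|z-x_1|^{1/3}$. The upper semicontinuous regularisation of $U$ is psh and non-positive, and by this bound it lies below $\phi$ on $K$. It therefore equals $U$.

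(ii) For $A$ large, the psh function
$$v(x_1+z)-\phi(x_1)-\nabla\phi(x_1)\cdot x-A(|x|^2-|y|^2)$$
is non-positive on a fixed real cube about $0$, and bounded above on the corresponding polydisc. Apply (3) with diameters $I_j$, for which $\omega_j\le C|y_j|$ near the centre. ∎

**Lemma 2.** *Let $0$ be regular and put $\ell(z)=\phi(0)+\nabla\phi(0)\cdot x$. There is a norm $H$ such that*
$$U(z)=\ell(z)+H(y)+o(|z|).\tag{4}$$
*Moreover, for each $\varepsilon\in(0,1)$ there is $v_\varepsilon\in\mathcal V$ with $\sup v_\varepsilon<0$ and, near $0$,*
$$v_\varepsilon(z)\ge\ell(z)+(1-\varepsilon)H(y)-C_\varepsilon|z|^2.\tag{5}$$

**Proof.** In the first two steps, $v\in\mathcal V$ satisfies $v(0)=\phi(0)$ and $v(\bar z)=v(z)$.

*Step 1.* Choose $r$ small and $A$ large, so that the ball $|x|\le2r$ lies in $W$ and $\phi(x)\le\ell(x)+(A-1)|x|^2$ on it. By Lemma 1(ii), the function $w=v-\ell-A(|x|^2-|y|^2)$ satisfies
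$$w(z)\le-|x|^2+C|y|,\qquad|x|\le2r.$$
For $y$ in a small ball, $\max(w,-r^2/2)$ is thus constant on $r\le|x|\le2r$. Extended by this constant, it is a bounded psh function on a tube.

By the three lines theorem, its supremum $\Psi(y)$ over $x$ is convex. Since $\Psi$ is even and $\Psi(0)=0$, we have $\Psi\ge0$. Hence $\Psi(y)=w(x_y+iy)$ for some $x_y$ with $|x_y|^2\le C|y|$.

The directional derivative $H_v$ of $\Psi$ at $0$ is a seminorm, and $H_v\le\Psi\le H_v+o(|y|)$. In particular,
$$v(z)\le\ell(z)+H_v(y)+o(|z|).\tag{6}$$

*Step 2.* Let $\lambda<1$ be close to $1$, and let $s\in\mathbb R^p$ with $|s|\le(1-\lambda)r$. By convexity, $z\mapsto s+\lambda z$ maps $K$ into $K$ and $\Omega$ into $\Omega$.

As $\lambda\to1$, the functions $e_s(x)=\phi(x)-\phi(s+\lambda x)$ tend to $0$ uniformly on $K$ and in $C^2$ near $0$, uniformly in $s$. So there are numbers $\mu_\lambda\to0$ such that
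$$e_s(0)+\nabla e_s(0)\cdot x-\mu_\lambda|x|^2\le e_s(x)\quad\text{on }K.$$
Define
$$\tilde v(z)=\max_{|s|\le(1-\lambda)r}\big\{v(s+\lambda z)+e_s(0)+\nabla e_s(0)\cdot x-\mu_\lambda(|x|^2-|y|^2)\big\}.$$
This function is upper semicontinuous by compactness, hence psh. It satisfies $\tilde v\le\phi$ on $K$, and $\sup\tilde v\le\sup v+o(1)$ as $\lambda\to1$.

For small $z$ we may take $s=x_{\lambda y}-\lambda x$. The first term in the braces is then at least $\Psi(\lambda y)+\phi(x_{\lambda y})-A|y|^2$. The others add up to at least $\phi(x)-\phi(x_{\lambda y})-C|z|^2$. Thus, near $0$,
$$\tilde v(z)\ge\ell(z)+\lambda H_v(y)-C|z|^2.$$

*Step 3.* Take the function in the definition of regularity, and let $v_0$ be its maximum with its reflection under conjugation. Fix $\lambda$ so that $\sup\tilde v_0<0$. The function $U$ also satisfies the hypotheses of Steps 1 and 2. Put $H=H_U$ and
$$v_\varepsilon=(1-\varepsilon/2)\tilde U+(\varepsilon/2)\tilde v_0 .$$
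If $\tilde U$ is built with $\lambda$ close enough to $1$, then $v_\varepsilon$ has the required properties. Since $U\ge v_\varepsilon$ for all $\varepsilon$, (6) gives (4). Finally $\tilde v_0+\eta|y|\in\mathcal V$ for small $\eta>0$, so $H(y)\ge\eta|y|$. ∎

The next lemma turns psh functions into perturbations of the unknown curve.

**Lemma 3.** *(i) For $x_0\in K$ and large $L$, there is $f\in\mathcal A(1)$ with $|f|\le e^{L\phi}$ on $K$ and $f(x_0)=L^{-3p-1}e^{LU(x_0)}$.*

*(ii) Let $x_0$ be regular. Let $F$ be the Fourier transform of a real even $C^\infty$ function supported in the interior of $\Xi_{x_0}$. There are $\delta>0$ and $f_L\in\mathcal A(e^{-\delta L})$ such that*
$$G_L(\zeta)=(f_Le^{-L\phi})(x_0+\zeta/L),\qquad\zeta\in L(K-x_0),$$
*converges pointwise to $F$ and satisfies $|G_L(\zeta)|\le C_N(1+|\zeta|)^{-N}$ for every $N$.*

**Proof.** Let $\lambda=1-1/L$. For $\Phi$ holomorphic on $\Omega$, put
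$$\Phi^\sharp(z)=\tfrac12\big\{\Phi(\lambda z)+\overline{\Phi(\lambda\bar z)}\big\}.$$
For $v\in\mathcal V$, write $[\Phi]_E^2=\int_E|\Phi|^2e^{-2Lv}$. The set $\lambda\Omega$ lies at distance at least $c/L$ from $\partial\Omega$. The mean value inequality on complex balls and Lemma 1(i) give
$$|\Phi(x)|\le CL^{3p}e^{L\phi(x)}[\Phi]_{B(x,L^{-3})}\quad(x\in K),\qquad \|\Phi^\sharp\|_\Omega\le CL^pe^{L\sup v}[\Phi]_\Omega.\tag{7}$$
Note also that $L|\phi(\lambda x)-\phi(x)|\le C|x|$ on $K$.

(i) Take $v=U$. Let $\Phi$ be given by the Ohsawa–Takegoshi theorem with $\psi=LU$, and put $f=L^{-3p-1}\Phi^\sharp$.

(ii) Choose $\varepsilon$ so that the support lies in $(1-\varepsilon)\Xi_0$, and take $v=v_\varepsilon$. Put
$$E(z)=F(Lz)\exp\{L\phi(0)+L\nabla\phi(0)\cdot z\}.$$
By (5) and the Paley–Wiener theorem,
$$|E(z)|e^{-Lv(z)}\le C_N(1+L|z|)^{-N}\quad\text{for }|z|\le2L^{-1/2}.$$
Let $\chi$ be a smooth cutoff supported in this ball, equal to $1$ for $|z|\le L^{-1/2}$, with gradient $O(\sqrt L)$. Hörmander's theorem gives $u$ with $\bar\partial u=E\bar\partial\chi$ and $[u]_\Omega=O(L^{-N})$ for every $N$. Then $\Phi=\chi E-u$ is holomorphic and $[\Phi]_\Omega\le C$.

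For $x\in K$ with $|x|\le L^{-1/2}/2$, the function $u$ is holomorphic on $B(x,L^{-3})$. The first bound in (7), applied to $u$, gives
$$\Phi(x)e^{-L\phi(x)}=F(Lx)e^{O(L|x|^2)}+O(L^{-N}).$$
At the other points of $K$, the same bound applied to $\Phi$ gives $\Phi e^{-L\phi}=O(L^{-N})$. Since $\sup v<0$, the function $f_L=\Phi^\sharp$ has the stated properties. ∎

**Lemma 4.** *Let $x_0\in K$, let $N\ge0$ be an integer, and put $t_L(x)=e^{L\phi(x)}(1+L|x-x_0|)^N$. There is $c_1>0$ such that the following holds for large $L$. If $f\in\mathcal A(e^{L/2})$ and $|f|/t_L$ attains its maximum $S\ge1$ over $K$ at $x_1$, then*
$$|f|/t_L\ge S/2\quad\text{on }K\cap B(x_1,c_1\varrho),$$
*with $\varrho=L^{-3}$. In the setting of Lemma 1(ii), one may take $\varrho=1/L$ when $x_1\in W$.*

**Proof.** For $\eta>0$, let
$$\Pi_\eta(z)=\prod_{j=1}^p\left(\frac{\sin\eta Lz_j}{\eta Lz_j}\right)^N.$$
On $\mathbb R^p$ we have $|\Pi_\eta|\le\min\{1,C_\eta(1+L|x|)^{-N}\}$ with $C_\eta\ge1$. On $\Omega-K$ we have $|\Pi_\eta|\le e^{C\eta L}$.

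Put $\Phi(z)=f(z)\Pi_\eta(z-x_1)$ and $S'=C_\eta S(1+L|x_1-x_0|)^N\ge1$. For a small fixed $\eta$, Lemma 1 applies to $L^{-1}\log(|\Phi|/S')$. It gives $|\Phi|\le C|f(x_1)|$ on the complex ball $B(x_1,\varrho)$.

By Cauchy's inequality, $|\Phi|\ge\frac34|f(x_1)|$ on $B(x_1,c_1\varrho)$ for small $c_1$. At points of $K$ in this ball, $|f|\ge|\Phi|$ and, after reducing $c_1$, $t_L\le\frac32t_L(x_1)$. ∎

For a continuous function $\varpi>0$ on $K$, define
$$|f|_L^2=\int_Kf^2e^{-2L\phi}\varpi,\qquad\Lambda_L(R)=\sup\{f(x_0)^2:\ f\in\mathcal A(R),\ |f|_L\le1\}.$$

**Lemma 5.** *Let $R=L$ or $R=1/L$, with $L$ large.*

*(i) Every $f$ in this supremum satisfies $|f|\le L^{2p}e^{L\phi}$ on $K$, and $\Lambda_L(R)=e^{2LU(x_0)}L^{O(1)}$.*

*(ii) If $x_0$ is regular, then $\Lambda_L(R)=(1+o(1))\,\kappa_\phi(x_0)L^pe^{2L\phi(x_0)}/\varpi(x_0)$.*

**Proof.** (i) Apply Lemma 4 with $N=0$. Either $S<1$ or $1\ge|f|_L^2\ge cS^2L^{-3p}$, which gives the first claim. Hence $L^{-1}\log(|f|/L^{2p})\in\mathcal V$, and $|f(x_0)|\le L^{2p}e^{LU(x_0)}$. For the lower bound, divide the function of Lemma 3(i) by $L$.

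(ii) For the lower bound, use $f_L/|f_L|_L$ with $f_L$ from Lemma 3(ii). By dominated convergence, $L^p|f_L|_L^2\to\varpi(0)\int F^2$. By Plancherel's identity, the supremum of $F(0)^2/\int F^2$ over the allowed $F$ is $\kappa_\phi(0)$.

The upper bound is a normal family argument in the manner of [18]. For each $L$ take $f$ in the supremum, and apply Lemma 4 with $N=2p$. If $S\ge1$ and $x_1\notin W$, then $1\ge cL^{4p-3p}$, which is impossible. So $S\le CL^{p/2}$ in all cases.

The function $\Phi=L^{-p/2}f\,\Pi_\eta$ therefore satisfies $|\Phi|\le C'_\eta e^{L\phi}$ on $K$. Moreover $v=L^{-1}\log(|\Phi|/C'_\eta)$ is at most $C\eta+o(1)$ on $\Omega$.

Fix $\varepsilon\in(0,1)$. For $\eta$ small and $L$ large, $(1-\varepsilon)v+\varepsilon v_{1/2}$ belongs to $\mathcal V$, so it lies below $U$. By (4) and (5),
$$v(z)\le\ell(z)+H(y)/(1-\varepsilon)+o(|z|),$$
uniformly in $L$. Hence the functions
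$$\zeta\mapsto\Phi(\zeta/L)\exp\{-L\phi(0)-\nabla\phi(0)\cdot\zeta\}$$
are locally bounded. Each subsequential limit $F$ is entire and bounded by $C'_\eta e^{H(\operatorname{Im}\zeta)/(1-\varepsilon)}$. Its Fourier transform is thus supported in $\Xi_0/(1-\varepsilon)$.

Fatou's lemma gives $\varpi(0)\int F^2\le1$. By the Cauchy–Schwarz inequality, $F(0)^2\le(1-\varepsilon)^{-p}\kappa_\phi(0)/\varpi(0)$. Let $\varepsilon\to0$. ∎

The last lemma perturbs the frontier and the error law together, an idea also used for the lower bounds of [15].

**Lemma 6.** *Let $\gamma<0$, and let $D=D_n\in\mathcal A$ with $\|D\|_\Omega\to0$. If $\tilde y$ uses only the observations with $X_i\in E\subset K$, then for large $n$,*
$$\sup_{\mathcal F}\mathbb P\big(|\tilde y-y^*(x_0)|\ge|D(x_0)|/2\big)\ge\frac12-Cn\int_E|D(x)|^{\theta(x)}dx.$$

**Proof.** Let $\mathbb P(V\le t|X=x)=t^{\theta(x)}$ on $[0,1]$. For $A>2$, put
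$$Y=1-V,\qquad Y'=Y+D(X)\left(1-\frac V{A|D(X)|}\right)_+,$$
with $Y'=Y$ when $D(X)=0$. Then $1+D(X)-Y'$ lies between $(1-1/A)V$ and $(1+1/A)V$. For a large fixed $A$ and large $n$, both laws belong to $\mathcal F$, with frontiers $1$ and $1+D$.

The two samples differ over $E$ with probability at most $n\int_E(A|D|)^\theta g$. When they agree, the estimator misses one of the two frontiers by at least $|D(x_0)|/2$. ∎

### 6.2 Proofs of main results

We write $x_0$ for the point of interest. Elements of a ball $\mathcal A(R)$ are selected from a fixed countable subset, dense for $\|\cdot\|_K$, so that the estimators are measurable. This is harmless, since the selection conditions below are almost surely open at the true curve. Except in the proof of Theorem 2, $L=\log n$.

**Proof of Proposition 1.** This follows from Lemma 1(i) and (4). ∎

**Proof of Theorem 1.** (i) Cut each edge of each cube $Q$ into $d^{2p+3}$ equal parts. This produces $d^J$ subcubes in all. For a polynomial $P$ of degree at most $d$, Markov's inequality gives $\|\nabla P\|_Q\le Cd^3\|P\|_Q$. Hence
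$$\operatorname{osc}_{\text{subcube}}P\le Cd^{-2p-1}\|P\|_Q,\qquad\|P\|_Q\le\frac{Cd^{2p}}{\operatorname{vol}Q}\int_Q|P|.\tag{8}$$

Let $x_Q$ be the centre of $Q$, and put
$$\tau=(n/d^{J+1})^{\gamma(x_Q)},\qquad\tau'=(n/d^{J+p+2})^{\gamma(x_Q)}.$$
Since $\theta$ is Lipschitz and $Q$ has diameter $O(1/L)$, we have $n\tau^{\theta(x)}\asymp d^{J+1}$ and $n(\tau')^{\theta(x)}\asymp d^{J+p+2}$ on $Q$.

Call $y^*(X_i)-Y_i$ the true residuals. By (A.2), the expected number of true residuals below $\tau$ in a subcube is of order $d$. In $Q$, the expected numbers below $4\tau$ and below $\tau'$ are of orders $d^{J+1-p}$ and $d^{J+2}$. By Chernoff's inequality and a union bound, the following holds with probability tending to one uniformly over $\mathcal F$:

- every subcube contains a true residual below $\tau$;
- in every $Q$, the $d^{J+1}$-th smallest true residual lies in $[4\tau,\tau']$.

We work on this event. The Taylor polynomial of degree $d$ of $y^*$ at $x_Q$ has error at most $(C/d)^d$ on $Q$, which is smaller than any power of $n$. Adding a constant, we obtain a polynomial $P^*$ with $0\le P^*-y^*\le\tau$ on $Q$. It is feasible in step 1.

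Let $P$ be feasible with $\int_QP\le\int_QP^*$, and put $D=P-P^*$. Each subcube contains a point where $D\ge-2\tau$. By (8),
$$D\ge-2\tau-Cd^{-2p-1}\|D\|_Q\quad\text{on }Q.$$
As $\int_QD\le0$, the integral of $|D|$ is at most twice that of its negative part. Using (8) again,
$$\|D\|_Q\le Cd^{2p}\tau+Cd^{-1}\|D\|_Q.$$
Therefore $\|D\|_Q\le Cd^{2p}\tau$ and $D\ge-3\tau$. In particular $\hat P_Q$ exists by compactness, and
$$-3\tau\le\hat P_Q-y^*\le Cd^{2p}\tau\quad\text{on }Q,\qquad\tau\le r_Q\le\tau'+Cd^{2p}\tau.$$

The criterion (1) is thus at most $Cd^{2p}$ at $y^*$, and hence also at $\hat y_n$. It follows that $|\hat y_n-y^*|\le L^Cn^{\gamma}$ on $K$. Also $|\hat y_n-y^*|\le2L\le L^C$ on $\Omega$. So
$$L^{-1}\log\big(|\hat y_n-y^*|/L^C\big)\in\mathcal V_\gamma,$$
and this function lies below $U_\gamma$.

(ii) Apply Lemma 6 with $E=K$ and $D=f/L$, where $f$ is given by Lemma 3(i) for $\phi=\gamma$. Then $n|D|^\theta\le L^{-\theta}\to0$ uniformly on $K$.

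(iii) Apply Lemma 6 with $E=K\cap\bar B(x_0,h_n)$ and the constant $D=2n^{\gamma(x_0)-\varepsilon}$. By continuity of $\theta$, $nD^\theta\to0$ uniformly on $E$. ∎

**Proof of Theorem 2.** Here $L=\log(n/(\log n)^p)$, so that $ne^{-L}\sim L^p$ and $r_n=e^{L\gamma(x_0)}$. Let $\theta_-=\min\theta$.

*Lower bound.* Take $f_L$ from Lemma 3(ii) with $F(0)=3$, and let $D=\lambda f_L$ with $\lambda<1$. Then $|D(x_0)|/2\ge\lambda r_n$ for large $n$, and
$$n\int_K|D|^\theta\le C\int|\lambda G_L(\zeta)|^{\theta(x_0+\zeta/L)}d\zeta\le C\lambda^{\theta_-}.$$
Apply Lemma 6.

*Upper bound.* Let $\lambda\ge1$. Take $t_L$ as in Lemma 4, with $\phi=\gamma$ and $N\theta_-\ge2p+1$. Consider two regular grids of $K$, whose cells have diameters in $[c_1\varrho/2,c_1\varrho)$, for $\varrho=1/L$ and $\varrho=L^{-3}$ respectively. Let $\mathcal Q$ consist of all cells of the first grid and of those cells of the second that are not contained in $W$.

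Call $f\in\mathcal A(M)$ *admissible* if $f(X_i)>Y_i$ for all $i$, and every $Q\in\mathcal Q$ contains some $X_i$ with $f(X_i)-Y_i<\lambda t_L(X_i)$.

For $f=y^*$, the expected number of such points in $Q$ is at least
$$c\lambda^{\theta_-}L^p\int_Q(1+L|x-x_0|)^{2p+1}dx.$$
This is at least $c\lambda^{\theta_-}(1+L\operatorname{dist}(x_0,Q))$ for the first grid, and at least $cL$ for the retained cells of the second. A binomial count with mean $\mu$ vanishes with probability at most $e^{-\mu}$. Summing over $\mathcal Q$, the probability that $y^*$ is not admissible is at most $C\exp(-c\lambda^{\theta_-})+o(1)$.

Estimate $y^*$ by any admissible $f$. If $y^*$ is admissible too, each $Q\in\mathcal Q$ contains a point where $f-y^*>-\lambda t_L$ and a point where $f-y^*<\lambda t_L$. By continuity, it contains a point where $|f-y^*|<\lambda t_L$. Lemma 4 then forces $|f-y^*|\le2\lambda t_L$ on $K$. In particular $|f(x_0)-y^*(x_0)|\le2\lambda r_n$. ∎

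**Proof of Theorem 3.** Write $\alpha=\alpha_n$, and multiply $Y$ by $\alpha^\Gamma$, so that $T\in\mathcal A(M)$. Suppressing the argument $x$, set
$$s=\beta\alpha^{\Gamma-\gamma},\qquad\sigma^2=\nu s^2/\alpha,\qquad q=\mathrm{RVaR}(\alpha|\cdot),\qquad\psi(v)=\int_v^1u^{-\gamma-1}du.$$
Let $m=0$ for the RVaR and $m=\int_0^1\psi=1/(1-\gamma)$ for the RCTE. In the latter case $\int_0^1\psi^2=\nu$.

With $\varpi=g/(\nu\beta^2)$, the norm of Lemma 5 is given by $|f|_L^2=n\int f^2g/\sigma^2$. By that lemma, it suffices to show that the minimax risk lies between $(1-o(1))\Lambda_L(1/L)$ and $(1+o(1))\Lambda_L(L)$.

*Lower bound.* Given $X$, let $V$ be uniform on $(0,1/\alpha)$ and put $Y=s\{\psi(V)-m\}$. For this law $T=0$. Let $\iota=\mathbb I_{(0,1)}$ for the RVaR and $\iota=\psi\,\mathbb I_{(0,1)}$ for the RCTE. For a fixed $j\ge1$, put
$$\iota_j=\min(\iota,j),\qquad\zeta=\iota_j-\alpha\int_0^1\iota_j,\qquad\nu_j=\int_0^1\iota_j^2.$$
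By Dini's theorem, $\nu_j\to\nu$ uniformly on $K$.

Now give $V$ the density $\alpha(1+\tau\zeta)$, with $\tau$ small. Let $G_\tau(v)=\int_0^v(1+\tau\zeta)$. The RVaR of level $u$ becomes $s\{\psi(G_\tau^{-1}(u/\alpha))-m\}$. Its derivative in $u$ is that of the unperturbed law multiplied by $1+O(\tau)$.

With $v_\tau=G_\tau^{-1}(1)=1+O(\tau)$, the target becomes $s\Theta(\tau)$, where
$$\Theta(\tau)=\psi(v_\tau)\quad\text{(RVaR)},\qquad\Theta(\tau)=\int_0^{v_\tau}\psi\,(1+\tau\zeta)-m\quad\text{(RCTE)}.$$
We have $dv_\tau/d\tau=-\int_0^{v_\tau}\zeta\,\big/(1+\tau\zeta(v_\tau))$, $\psi(1)=0$ and $\psi'(1)=-1$. So in both cases $\Theta$ is $C^1$, $\Theta(0)=0$ and, uniformly on $K$,
$$\Theta'(\tau)=\int_0^1\iota\,\iota_j+O(|\tau|+\alpha)\ge\nu_j-O(|\tau|+\alpha).$$

Take $f\in\mathcal A(1/L)$ with $|f|_L\le1$. For $|t|\le\sqrt L$, define $\tau(t,x)$ by $s\Theta(\tau)=tf(x)$. Lemma 5(i) gives
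$$|tf|/s\le L^C(n\alpha)^{-1/2}=o(\varepsilon_n).$$
Hence $\tau$ is well defined and is $o(\varepsilon_n)$. The resulting laws belong to $\mathcal R_n$ and have $T=tf$.

The Fisher information of the sample about $t$ is at most
$$I=(1+o(1))\,n\int\frac{f^2}{s^2\nu_j^2}\,\alpha\nu_j\,g\le(1+o(1))\max_K\frac{\nu}{\nu_j}.$$
The van Trees inequality [8], with the cosine-squared prior on $[-\sqrt L,\sqrt L]$, bounds the maximal risk for estimating $tf(x_0)$ from below by $f(x_0)^2/(I+\pi^2/L)$. Take the supremum over $f$, then let $n\to\infty$ and $j\to\infty$.

*Upper bound: a pilot estimator.* All estimates below are uniform over $\mathcal R_n$ and $K$. Integrating (A.3) gives
$$\mathrm{RVaR}(\alpha v|\cdot)=q+s\psi(v)(1+O(\varepsilon_n)),\qquad0<v\le2.\tag{9}$$
Consequently,
$$q=T-ms+O(s\varepsilon_n),\qquad\bar F(q+s\delta|\cdot)=\alpha\{1-\delta+O(\varepsilon_n^2)\}\quad\text{for }\delta=O(\varepsilon_n).\tag{10}$$

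We use Lemma 4 with $N=0$ and the obstacle $a(\gamma-\Gamma)-\rho$, for which $t_L\asymp s\varepsilon_n$. Take a regular grid whose cells $Q$ have diameters in $[c_1L^{-3}/2,c_1L^{-3})$. Let $n_1=\lfloor n/L\rfloor$ and
$$N_Q^\pm(f)=\#\{i\le n_1:\ X_i\in Q,\ Y_i>(f-ms\pm A\varepsilon_ns)(X_i)\}.$$
Let $\tilde T$ be any $f\in\mathcal A(M)$ such that
$$N_Q^+(f)<n_1\alpha\int_Qg<N_Q^-(f)\quad\text{for all }Q,\tag{11}$$
and let $\tilde T=0$ if there is none.

For a large fixed $A$, (10) shows that the two exceedance probabilities at $f=T$ are at most $\alpha(1-\varepsilon_n)$ and at least $\alpha(1+\varepsilon_n)$. Since $n\alpha\varepsilon_n^2$ is a positive power of $n$, Chernoff's inequality shows that $T$ satisfies (11) outside an event of probability smaller than any power of $n$.

Suppose $T$ satisfies (11). If $\tilde T-T>2A\varepsilon_ns$ throughout a cell, then $N_Q^-(\tilde T)\le N_Q^+(T)$, contradicting (11). The opposite sign is excluded in the same way. So each cell contains a point where $|\tilde T-T|\le2A\varepsilon_ns$, and Lemma 4 gives $|\tilde T-T|\le C\varepsilon_ns$ on $K$. Thus $\tilde q=\tilde T-ms$ satisfies $\tilde q-q=O(s\varepsilon_n)$.

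*Upper bound: a linear correction.* Condition on the first $n_1$ observations, on the event just described. For $i>n_1$, with all functions evaluated at $X_i$, put
$$Z_i=\tilde q+s\left(\frac{\mathbb I\{Y_i>\tilde q\}}\alpha-1\right)\quad\text{(RVaR)},\qquad Z_i=\tilde q+\frac{(Y_i-\tilde q)_+}\alpha\quad\text{(RCTE)}.$$
The second formula comes from [20]. In both cases,
$$\mathbb E(Z_i|X_i)=T+O(s\varepsilon_n^2),\qquad\mathbb E\big((Z_i-\tilde T)^2|X_i\big)=(1+o(1))\sigma^2.\tag{12}$$
For the RVaR, this follows from (10). For the RCTE, the conditional mean equals $T$ when $\tilde q=q$, and its derivative in $\tilde q$ is $1-\bar F(\tilde q|\cdot)/\alpha=O(\varepsilon_n)$. The second moment follows from (9).

Write $\Lambda=\Lambda_L(L)$. We pass from the extremal problem to linear weights by duality, as in optimal recovery [6]. By homogeneity,
$$|f(x_0)|\le\sqrt\Lambda\,\big(|f|_L+\|f\|_\Omega/L\big),\qquad f\in\mathcal A.$$
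Apply the Hahn–Banach theorem to the diagonal embedding of $\mathcal A$ in $L^2(K)\times\mathcal A$. It yields a deterministic function $k$ with $|k|_L^2\le\Lambda$ and
$$\Big|f(x_0)-n\int kfg/\sigma^2\Big|\le\sqrt\Lambda\,\|f\|_\Omega/L,\qquad f\in\mathcal A.\tag{13}$$
Define
$$\hat T=\tilde T(x_0)+\frac n{n-n_1}\sum_{i>n_1}\frac{k(X_i)}{\sigma^2(X_i)}\{Z_i-\tilde T(X_i)\}.$$

By (12), its conditional variance is at most $(1+o(1))\Lambda$. For its conditional bias, apply (13) to $T-\tilde T$, and bound the remainder in (12) by the Cauchy–Schwarz inequality. The bias is at most
$$\sqrt\Lambda\,\big(2M/L+C\sqrt{n\alpha}\,\varepsilon_n^2\big)=o(\sqrt\Lambda),$$
because $\rho>(1-a)/4$.

Finally, truncate $\hat T$ to $[-M,M]$, which does not increase the error. Since $\Lambda\ge n^{-C}$, the exceptional event contributes $o(\Lambda)$ to the risk. ∎

**Proof of Proposition 2.** (i) Choose a cube $\prod I_j\subset K$ on which $\phi\le\min\phi+\varepsilon/2$, and discs of radius $R$ centred at $0$. If $\Omega$ contains their product, (3) gives
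$$U_\phi\le\min\phi+\varepsilon/2+\|\phi\|_K\sum_j\omega_j .$$
Comparison with the Green function of $\mathbb C\setminus I_j$ with pole at infinity shows that $\omega_j=O(1/\log R)$ on bounded sets.

(ii) Translate the point to $0$ and suppose $U_\phi(0)=\phi(0)$. Subtract from $U_\phi$ the affine function of $\operatorname{Re}z$ with value $\phi(0)$ and slope $\{\phi'_+(0)+\phi'_-(0)\}/2$. We obtain a subharmonic function $v$ with $v(0)=0$ and $v(x)\le-c\pi|x|/2$ for small real $x$.

In the upper half-plane, $\operatorname{Im}(z\log(-iz))$ is harmonic, has boundary values $-\pi|x|/2$, and is at most $y\log|z|$. The maximum principle in a half-disc, together with symmetry, gives
$$v(z)\le c|y|\log|z|+C|y|\quad\text{near }0.$$
The mean of $v$ on a small circle about $0$ is then negative, which contradicts subharmonicity. ∎

**Proof of the claims in Example 2.** The condition on $l$ gives $\gamma<0$ on $K$. It also gives $K\subset\Omega$, since $2w\coth2w<\cosh2w$. For $z=\cos(t+i\tau)$ with $0\le\tau<w$, put
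$$V(z)=-1+\frac\tau w+\cos(2t)\,\frac{\sinh(2w-2\tau)}{2w\cosh2w}.$$
This function is continuous, and harmonic off $[-1,1]$. It equals $\gamma$ on $[-1,1]$ and tends to $0$ at $\partial\Omega$. By the maximum principle, $U_\gamma\le V\le0$.

Its normal derivative on either side of $(-1,1)$ is $2\sqrt{1-x^2}/w$. So $V$ is subharmonic, and its Laplacian is the measure $(4/w)\sqrt{1-x^2}\,dx$ on $[-1,1]$. At $x=\pm\cosh\tau$,
$$V-\gamma=(\tau-\sinh\tau\cosh\tau)/w\le0.$$
Hence $V\in\mathcal V_\gamma$ and $U_\gamma=V$. This proves (2) and identifies the contact set.

For $|x_0|<1$, let $I\subset(-1,1)$ be a compact interval centred at $x_0$. The function
$$\chi(z)=\int_I\log\frac{|z-s|}{|x_0-s|}\,ds$$
is continuous, vanishes at $x_0$ and is positive elsewhere. For small $\varepsilon>0$, the function $V-\varepsilon\chi$ is subharmonic, lies below $\gamma$ on $K$, touches it at $x_0$ and has a negative supremum. So $x_0$ is regular, and
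$$\kappa_\gamma(x_0)=\frac{H_{x_0}(1)}\pi=\frac{2\sqrt{1-x_0^2}}{\pi w}.\qquad∎$$
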